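\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{de}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\var}{\operatorname{var}}

\title{Blind spots of multi-frequency-band tests for white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-frequency-band (MFB) tests of Liu, Zhu and Zhu (2020) compare the wavelet packet variance ratios of a time series with their white noise values, in the expectation that serial correlation shows up in some band at some scale. We show that this expectation fails for a dense set of wavelet filters. Given any squared gain function, including the ideal one, we construct a finite orthonormal filter whose squared gain is arbitrarily close to it in $L^1$ and which has any prescribed positive number of vanishing moments. For this filter, an almost perfectly predictable Gaussian moving average has exactly the variance ratios of white noise in every band at every scale. Against that process, the asymptotic power of the fully studentized MFB test does not exceed its level. With $T$ observations and a bandwidth of order $T^{1/3}$, this holds for up to $o(T^{2/9})$ bands. We also find a sharp threshold. A squared gain above $1/2$ on the passband, as for the Haar and Daubechies filters, excludes all such examples with a continuous spectrum, whereas a squared gain above $1/2-\varepsilon$ does not.

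\medskip\noindent
\textbf{Keywords:} Consistency; Maximum overlap discrete wavelet packet transform; Spectral identification; Testing for white noise; Variance ratio test.
\end{abstract}

\section{Introduction}

Let $\{y_t\}$ be a zero-mean time series observed at $t=1,\dots,T$, for which we wish to test
\begin{equation}
H_0:\ E(y_ty_s)=0\ \text{ whenever } t\ne s.
\end{equation}
Time-domain tests, from Box and Pierce (1970) to the robust version of Lobato, Nankervis and Savin (2002), examine the first $K$ autocorrelations. A test with a given $K$ misses some alternatives, but every correlated stationary process has a nonzero autocorrelation at some lag. Hong (1996) obtained consistent tests by letting the number of lags grow with $T$.

Wavelet variance ratio (WVR) tests examine frequency bands instead of lags. Gen\c{c}ay and Signori (2015) compared the share of variance in each octave with its value under $H_0$. Liu, Zhu and Zhu (2020), henceforth LZZ, pointed out that a non-flat spectrum can have the white noise share in every octave. They therefore turned to the maximum overlap discrete wavelet packet transform (MODWPT), which has $2^m$ bands of equal nominal width at scale $m$. Writing $\xi_{m,n}(y)$ for the share of band $n$, their multi-frequency-band (MFB) tests check whether
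\begin{equation}\label{white}
\xi_{m,n}(y)=2^{-m}\quad\text{for } n=0,\dots,2^m-1.
\end{equation}
LZZ allow any finite wavelet filter. They argue that the refinement largely removes the inconsistency of the octave tests, and they state in their Section 3 that every finite ARMA alternative is detected consistently. Since one scale involves only finitely many lags, this has to be read as detection at some scale. For the ideal filter the reason is clear: the bands shrink to points, so only a flat spectrum satisfies (\ref{white}) for all $m$. A finite filter, however, leaks outside its band at each of the $m$ stages.

Earlier work does not say whether this leakage destroys information. Coifman, Meyer and Wickerhauser (1992) and S\'er\'e (1995) showed that deep wavelet packets are poorly localized in frequency; see Nielsen (2026) for recent related results on their size. Atto and Pastor (2010) recovered the spectrum from wavelet packet variances, but they let the filter tend to the ideal one before letting the scale grow. Guerrier, Skaloud, Stebler and Victoria-Feser (2013) used octave variances to estimate parametric models. The closest negative result that we know is due to Greenhall (1998), who showed that the Allan variance, a Haar wavelet variance, does not determine the spectrum. His ambiguity, like ours, comes from an identity linking a frequency with its double. His result does not concern wavelet packets, which are designed to look inside each octave.

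This paper shows that the whole MODWPT tree can be blind. Our first example is an orthonormal filter of length four for which
\[
y_t=\epsilon_t+\epsilon_{t-1}+\epsilon_{t-2}-\epsilon_{t-3},\qquad \epsilon_t\stackrel{i.i.d.}{\sim}N(0,1),
\]
satisfies (\ref{white}) for every $m$. Our main result is that such filters are dense, when distance is measured between squared gains in $L^1$. They can be taken finite and orthonormal, with any positive number of vanishing moments and arbitrarily small leakage. The hidden process can be taken to be a Gaussian moving average whose one-step prediction error is an arbitrarily small fraction of its variance. Hence these filter properties, even together, do not yield a consistency theorem. Against such a process, no test based on the wavelet packet variances at a fixed scale is consistent. Moreover, the fully studentized MFB test has no asymptotic power beyond its level, even when the number of bands grows like a small power of $T$.

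We also give a converse. If an orthonormal filter hides a correlated process with a continuous spectrum, then its squared gain equals $1/2$ at one of the angular frequencies $\pi/4,\pi/8,\dots$. The Haar and Daubechies filters in the numerical work of LZZ are therefore not affected by our examples. On the other hand, our filters can have squared gain above $1/2-\varepsilon$ on the whole passband, so $1/2$ is the exact threshold.

Section 2 presents the examples and the converse, and Section 3 gives their consequences for testing. All theorems are proved in the Appendix.

\section{Wavelet variance ratio and its blind spots}

We use angular frequencies $\omega\in\mathbb T=\mathbb R/2\pi\mathbb Z$, and all functions on $\mathbb T$ are even. Let $\mu$ be the uniform probability measure on $\mathbb T$, and write $\int\varphi=\int\varphi\,d\mu$ and $D\varphi(\omega)=\varphi(2\omega)$. We call $\varphi$ \emph{symmetric} if $\varphi(\omega+\pi)=\varphi(\omega)$, and \emph{antisymmetric} if $\varphi(\omega+\pi)=-\varphi(\omega)$. Thus $D\varphi$ is symmetric, $\int D\varphi=\int\varphi$, and antisymmetric functions integrate to zero.

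\subsection{MODWPT-based WVR in the frequency domain}

By a \emph{filter} we mean a real scaling filter $\{g_l\}_{l=0}^{L-1}$ with $\sum_lg_l=1$, $\sum_lg_l^2=1/2$ and $\sum_lg_lg_{l+2k}=0$ for $k\neq0$, together with its mirror wavelet filter. Put
\[
\G(\omega)=\Big|\sum_lg_le^{-\mathrm il\omega}\Big|^2,\qquad u=2\G-1.
\]
Then $u$ is an antisymmetric cosine polynomial with $|u|\le1$ and $u(0)=1$. By the Fej\'er--Riesz theorem, every such $u$ arises from a filter. The wavelet filter has squared gain $(1-u)/2$, and it has exactly $N$ vanishing moments when $1-u$ has a zero of order exactly $2N$ at the origin. The filter is \emph{orthonormal} if the integer translates of its scaling function are orthonormal. By the criterion of Cohen (1990), this holds if $\G>0$ on $[0,\pi/3]$; see Daubechies (1992, Corollary 6.3.2).

The MODWPT coefficients $W_{m,n,t}$ are obtained by applying a cascade filter $\{\widetilde v_{m,n,l}\}$ of length $L_m=(2^m-1)(L-1)+1$ to $\{y_t\}$; see Percival and Walden (2000). Its squared gain is
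\begin{equation}\label{gain}
\V_{m,n}=2^{-m}\prod_{j=0}^{m-1}(1+e_jD^ju),
\end{equation}
where $(e_0,\dots,e_{m-1})$ runs through $\{-1,1\}^m$ as $n$ runs through $0,\dots,2^m-1$. We have $\sum_n\V_{m,n}=1$ and $\int\V_{m,n}=2^{-m}$. Let $\{y_t\}$ be stationary with autocorrelations $\rho_k$ and spectral density $S$, normalized by $\int S=1$. Its WVR is
\[
\xi_{m,n}(y)=\frac{\var(W_{m,n,t})}{\var(y_t)}=\int S\,\V_{m,n}.
\]

\begin{de}
A stationary process is a \emph{blind spot} of a filter if it is not white noise but satisfies (\ref{white}) for every $m\ge1$.
\end{de}

\subsection{A source of blind spots}

The definition imposes infinitely many equations. They all follow from a single identity.

\begin{pro}\label{p1}
Suppose $f$ is continuous and antisymmetric, and
\begin{equation}\label{key}
uf=\sum_{j\ge1}\beta_jD^jf
\end{equation}
for real numbers $\beta_j$, of which finitely many are nonzero. Then every finite linear combination $F$ of $f,Df,D^2f,\dots$ satisfies $\int F=0$ and $\int F\,\V_{m,n}=0$ for all $m$ and $n$.
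\end{pro}

Consequently, if $F\not\equiv0$ and $1+F\ge0$, then $1+F$ is the spectral density of a blind spot.

\begin{exa}\label{ex}
Let $c=(\sqrt5-1)/2$ and
\[
\{g_l\}_{l=0}^3=\tfrac14\big(1+c+\sqrt c,\ \ 1-c+\sqrt c,\ \ 1-c-\sqrt c,\ \ 1+c-\sqrt c\big).
\]
Using $c^2+c=1$, we get $u=(\cos\omega+\cos3\omega)/2=\cos\omega\cos2\omega$. Since $\G>0$ on $[0,\pi)$, the filter is orthonormal. The function $f=\cos\omega-\cos3\omega=4\cos\omega\sin^2\omega$ satisfies $uf=Df/4$. The process $y_t=\epsilon_t+\epsilon_{t-1}+\epsilon_{t-2}-\epsilon_{t-3}$ has $(\rho_1,\rho_2,\rho_3)=(1/4,0,-1/4)$, so that $S=1+f/2>0$. It is therefore a blind spot.
\end{exa}

\subsection{Filters with blind spots are dense}

The filter in Example \ref{ex} leaks heavily and has one vanishing moment, and the correlation that it hides is moderate. The next theorem shows that none of these features is needed.

\begin{thm}\label{t1}
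Let $\G_*:\mathbb T\to[0,1]$ be even and measurable, with $\G_*(\omega)+\G_*(\omega+\pi)=1$ almost everywhere. For every integer $N\ge1$ and every $\varepsilon>0$, there are a finite orthonormal filter and a Gaussian moving average $\{y_t\}$ of finite order, with $0<S<2$, such that:
\begin{enumerate}
\item[(i)] the filter has exactly $N$ vanishing moments, and $\int|\G-\G_*|<\varepsilon$;
\item[(ii)] $\xi_{m,n}(y)=2^{-m}$ for all $m\ge1$ and $n=0,\dots,2^m-1$;
\item[(iii)] $\var(y_t\mid y_{t-1},y_{t-2},\dots)<\varepsilon\var(y_t)$ and $\sum_{k\ge1}\rho_k^2>1/2-\varepsilon$;
\item[(iv)] if $\G_*\ge1/2$ on $[0,\pi/2]$, then $\G>1/2-\varepsilon$ on $[0,\pi/2]$.
\end{enumerate}
\end{thm}

The target $\G_*$ may be the squared gain of the Haar filter, of a Daubechies filter, or of the ideal filter with passband $[0,\pi/2]$. In the last case, (i) says that the leakage is arbitrarily small. Neglecting small leakage is thus harmless at a fixed scale, but not over all scales together.

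The proof has two parts. We first approximate $2\G_*-1$ by a ratio $\lambda Df/f$, where $f$ is a cosine polynomial. This part adapts standard ergodic-theoretic devices, namely Rokhlin towers and approximation by coboundaries. The ratio has complex poles, so it does not come from a finite filter, and truncating its Fourier series would not preserve (\ref{key}). We remove the poles exactly by adding terms $\beta_jD^jf/f$ with $j\ge2$. At the poles, $D^jf$ grows doubly exponentially in $j$, so these terms can be negligible at real frequencies.

The proof gives no bound on the filter length or on the order of the moving average, and we make no claim about the smoothness of the associated wavelet. The next result shows that (iv) is sharp.

\begin{thm}\label{t2}
Suppose a finite orthonormal filter satisfies $\G(\pi/2^j)\neq1/2$ for every $j\ge2$. Then it has no blind spot with a continuous spectral density. In particular, this holds for every finite filter with $\G>1/2$ on $[0,\pi/2)$.
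\end{thm}

The Haar and Daubechies filters satisfy the last condition. Theorem \ref{t2} also applies to all finite filters whose squared gains are uniformly close enough to theirs. Hence the $L^1$ distance in Theorem \ref{t1}(i) cannot be replaced by the uniform distance.

\section{Multi-frequency-band tests at a blind spot}

As in LZZ, the sample coefficients $W_{m,n,t}$ are computed by circular filtering. Let
\[
\widehat\xi_{m,n,T}=\frac{\sum_{t=1}^TW_{m,n,t}^2}{\sum_{t=1}^Ty_t^2},\qquad
z_{m,n,t}=\sum_{0\le i<j<L_m}\widetilde v_{m,n,i}\widetilde v_{m,n,j}\,y_{t-i}y_{t-j},
\]
with time indices taken modulo $T$. Put $d=2^m-1$, $z_t=(z_{m,1,t},\dots,z_{m,d,t})'$ and $Z=T^{-1/2}\sum_{t=1}^Tz_t$. The $n$th entry of $Z$ equals $\frac12\sqrt T\,\widehat\sigma^2(\widehat\xi_{m,n,T}-2^{-m})$, where $\widehat\sigma^2=T^{-1}\sum_ty_t^2$. The statistic that LZZ propose for general white noise can therefore be written as
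\[
MFB_m^e=Z'\widehat\Omega^{-1}Z,\qquad
\widehat\Omega=\frac1T\sum_{t,s=1}^T\Big(1-\frac{|t-s|}b\Big)_+z_tz_s',
\]
where $\widehat\Omega$ is the Newey--West estimator with integer bandwidth $b$. The test rejects when $MFB_m^e$ exceeds the quantile $\chi^2_{d,1-\alpha}$.

Both results below apply to Example \ref{ex} and to the examples of Theorem \ref{t1}. The filter and the alternative are fixed: they depend on neither $m$ nor $T$.

\begin{thm}\label{t3}
Suppose $\{y_t\}$ is a Gaussian moving average of finite order with $S>0$, and is a blind spot of the filter. Let $m=m_T\ge1$ and $b=b_T$ satisfy
\begin{equation}\label{rate}
\frac{8^m}{b^2}+\frac{8^mb}{T}\to0\quad\text{as }T\to\infty.
\end{equation}
Then, for every $\alpha\in(0,1)$,
\[
\limsup_{T\to\infty}P\big(MFB_m^e>\chi^2_{2^m-1,1-\alpha}\big)\le\alpha.
\]
If in addition $m$ is fixed, then $MFB_m^e\xrightarrow{d}\chi^2_{2^m-1}$, as under $H_0$.
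\end{thm}

For $b$ of order $T^{1/3}$, condition (\ref{rate}) is $2^m=o(T^{2/9})$. At a fixed scale, no other way of combining the sample variances restores consistency.

\begin{thm}\label{t4}
Let $\{y_t\}$ be as in Theorem \ref{t3}, scaled to have unit variance, and fix $m$. Consider any sequence of tests that use the data only through $(\sum_tW_{m,n,t}^2)_{n=0}^{2^m-1}$. If the upper limit of their rejection probability is less than one for i.i.d.\ $N(0,1)$ data, then it is also less than one for $\{y_t\}$.
\end{thm}

These sums determine all sample WVRs at scales up to $m$. Theorem \ref{t4} thus covers the statistic $MFB_m^g$ of LZZ, as well as maximum-type and reweighted versions of it.

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\section*{Appendix: Technical lemmas and proofs}

The map $\theta\mapsto2\theta$ is ergodic for the uniform measure on each torus $\mathbb T^r$. In particular, almost every orbit visits a given set of positive measure infinitely often. Our first lemma is a continuous form of Rokhlin's lemma, with the usual proof.

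\begin{lem}\label{l1}
For every integer $H\ge2$ and $\delta>0$, there is a continuous symmetric $\chi:\mathbb T\to[0,1]$ such that the sets $\{D^j\chi>0\}$, $0\le j<H$, are disjoint and $H\mu\{\chi=1\}>1-\delta$.
\end{lem}

\begin{proof}
Take an interval $I=-I$ with $0<H\mu(I)<\delta$, and let $t(\omega)=\min\{j\ge0:2^j\omega\in I\}$. The probabilities $\mu\{t=l\}$ are nonincreasing in $l$ and sum to one. Hence $B=\{t\in\{H,2H,\dots\}\}$ satisfies $H\mu(B)\ge\mu\{t\ge H\}>1-\delta$. If $\omega\in B$ and $0<j<H$, then $t(2^j\omega)=t(\omega)-j$, so $2^j\omega\notin B$. The sets $\{\omega:2^j\omega\in B\}$, $0\le j<H$, are therefore disjoint.

Choose a compact $B'=-B'\subset B$ with $H\mu(B')>1-\delta$. By compactness, the disjointness also holds for a small open neighborhood of $B'$. Take a continuous even $\chi_0:\mathbb T\to[0,1]$ that equals one on $B'$ and vanishes outside this neighborhood, and let $\chi=D\chi_0$.
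\end{proof}

The second lemma collects two known results on Gaussian quadratic forms.

\begin{lem}\label{l2}
Consider random vectors $X\in\mathbb R^d$ with entries $X_i=\epsilon'A_i\epsilon-\operatorname{tr}A_i$, where the $A_i$ are symmetric matrices and $\epsilon$ is a standard normal vector.
\begin{enumerate}
\item[(i)] If $\var(X)=I_d$, the Wasserstein distance from the law of $X$ to $N(0,I_d)$ is at most $2d^{3/2}\max_i\|A_i\|_{\rm op}$.
\item[(ii)] If $d$ is fixed and a sequence of such vectors converges in law to a nonsingular normal distribution, then it converges in total variation.
\end{enumerate}
\end{lem}

Part (i) follows from Nourdin and Peccati (2012, Theorem 6.1.1), which bounds the squared distance by $d\sum_{i,j}\var(2\epsilon'A_iA_j\epsilon)$. Each of these variances is at most $8\|A_i\|_{\rm op}^2\operatorname{tr}(A_j^2)=4\|A_i\|_{\rm op}^2$. Part (ii) is due to Nourdin and Poly (2013).

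\subsection*{Proof of Proposition \ref{p1}}

Let $\mathcal F$ be the linear span of $f,Df,D^2f,\dots$. We show by induction on $m\ge0$ that $\int F\prod_{j<m}(1+e_jD^ju)=0$ for all $F\in\mathcal F$ and all signs $e_j$. The case $m=0$ holds because $\int D^jf=\int f=0$.

For $m\ge1$, write the product as $(1+e_0u)DK$, where $K$ is a product of the same kind with $m-1$ factors. Write $F=cf+DF_1$ with $F_1\in\mathcal F$. Then
\[
(1+e_0u)F=(DF_1+e_0c\,uf)+(cf+e_0u\,DF_1).
\]
The second bracket is antisymmetric, so it integrates to zero against $DK$. By (\ref{key}), the first bracket equals $DF_2$ for some $F_2\in\mathcal F$. The integral is therefore $\int D(F_2K)=\int F_2K=0$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{t1}}

Fix $\delta\in(0,1/20)$ and an integer $H>1/\delta$. Take $\chi$ from Lemma \ref{l1}, and put $A=\{\chi>0\}$, so that $0<\mu(A)<\delta$. Write $u_*=2\G_*-1=\tau|u_*|$ almost everywhere, where $\tau$ is antisymmetric with values $\pm1$. We refer to the hypothesis of (iv) as the \emph{passband case}, and in that case we take $\tau=\operatorname{sign}(\cos\omega)$.

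\medskip\noindent
\emph{Step 1: matching the sign of $u_*$.} Let $t_A(\omega)=\min\{j\ge0:2^j\omega\in A\}$. This function is symmetric and finite almost everywhere. Hence
\[
\sigma_0(\omega)=\prod_{j=0}^{t_A(\omega)}\tau(2^j\omega)
\]
is antisymmetric, and $\sigma_0D\sigma_0=\tau$ almost everywhere outside $A$. Choose an antisymmetric step function $\sigma$ with values $\pm1$ and jumps at multiples of $\pi/2^J$, for some $J\ge1$, such that $\mu\{\sigma\ne\sigma_0\}<\delta$. Then
\begin{equation}\label{bad}
\mu\big(A\cup\{\sigma D\sigma\ne\tau\}\big)<3\delta.
\end{equation}
Let $s_1(\omega)=\pm\prod_{\omega'}(\cos\omega-\cos\omega')$, where $\omega'$ runs over the jumps of $\sigma$ in $(0,\pi)$, and the sign is chosen so that $\operatorname{sign}s_1=\sigma$. The set of jumps contains $\pi/2$ and is invariant under $\omega'\mapsto\pi-\omega'$, so $s_1$ is antisymmetric. Put
\[
\Psi(\omega)=\prod_{j=0}^J\sin^2(2^j\omega),\qquad\Phi(\omega)=\prod_{j=0}^J\cos^2(2^j\omega),
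\]
so that $D\Psi=4^{J+1}\Phi\Psi$. For an integer $k\ge1$, define $\nu=k(J+1)$, $\lambda=4^{-\nu}$,
\[
s=s_1\Psi^k,\qquad u_0=\frac{\lambda Ds}{s}=\Phi^{k-1}Q,\qquad Q=\frac{\Phi\,Ds_1}{s_1}.
\]
As a polynomial in $\cos\omega$, $s_1$ has simple zeros, and $\Phi$ vanishes at each of them. Thus $Q$ is an antisymmetric cosine polynomial with $Q(0)=1$, and so $|Q|\le1+C\sin^2\omega$ for some $C$. Since $\Phi\le\cos^2\omega$, for all large $k$ we have
\begin{equation}\label{u0}
|u_0(\omega)|\le\exp(-\tfrac k2\sin^2\omega),\qquad u_0(0)=1.
\end{equation}
The sign of $u_0$ is $\sigma D\sigma$, except at finitely many points.

\medskip\noindent
\emph{Step 2: matching the modulus of $u_*$.} In the passband case, let $U$ be the closure of the finite union of intervals on which $\sigma D\sigma\ne\tau$. Otherwise let $U=\emptyset$. The set $U$ is invariant under $\omega\mapsto-\omega$ and $\omega\mapsto\omega+\pi$, does not contain $0$ or $\pi$, and has measure less than $3\delta$. We can therefore choose a continuous symmetric $w$ with
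\[
\delta\le w\le1-\delta,\qquad w=\delta\ \text{ on }U,\qquad\int\big|w-|u_*|\big|<5\delta.
\]
Now fix $k$ so large that (\ref{u0}) holds, $|u_0|\le\delta$ on $U$, and $\lambda\le\delta^2/H$. Then $a=\lambda/w\le\delta/H$, and the series
\[
R=\sum_{j\ge0}(D^j\chi)\prod_{i<j}D^ia
\]
converges uniformly. Its sum is symmetric, is positive almost everywhere by ergodicity, and satisfies
\[
\chi\le R\le\chi+2\delta/H,\qquad\lambda DR=w(R-\chi).
\]

With any positive, continuous and symmetric function $\Theta$, we associate the antisymmetric functions
\begin{equation}\label{fv}
f=s\Theta,\qquad v=u_0\frac{D\Theta}{\Theta},\qquad\text{so that }\ vf=\lambda Df.
\end{equation}
We start from $\Theta=\min\{(R+1/M)/|s|,\,M\}$, where $M$ is large. This function equals $M$ near every zero of $s$, and $|f|=\min\{R+1/M,\,M|s|\}$. Since $\lambda D(R+1/M)\le w(R+1/M)$ and $\lambda D|s|=|u_0||s|$, we obtain
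\[
|v|\le\max\{w,|u_0|\}.
\]
Hence $|v|<1$ on $(0,\pi)$ and $|v|\le\delta$ on $U$. In the passband case, we also have $v\ge0$ on $[0,\pi/2]\setminus U$.

As $M\to\infty$, we have $|f|\to R$ almost everywhere, and so $|v|\to\lambda DR/R=w$ almost everywhere outside $A$. By (\ref{bad}) and bounded convergence, $\limsup_M\int|v-u_*|\le5\delta+6\delta$. We can thus fix $M$ such that
\begin{gather}
\int|v-u_*|<12\delta,\qquad v>-2\delta\ \text{ on }[0,\pi/2]\text{ in the passband case},\label{ov}\\
|f|<\chi+3\delta/H\ \text{ on }\mathbb T,\qquad H\mu\{\chi=1,\ |f|>1-\delta\}>1-\delta.\label{of}
\end{gather}
These strict inequalities persist under sufficiently small uniform changes of $\Theta$. In Steps 3 and 4 we make such changes, always defining $f$ and $v$ by (\ref{fv}).

\medskip\noindent
\emph{Step 3: vanishing moments.} Let $\mathcal U$ be the affine space of smooth antisymmetric functions that are $1+O(\omega^{2N})$ at the origin. Let $\mathcal U_0$ consist of those $\varphi\in\mathcal U$ with $\varphi^{(2N)}(0)<0$ and $|\varphi|<1$ on $(0,\pi)$. By Taylor's formula near $0$ and $\pi$, and compactness elsewhere, $\mathcal U_0$ is open in $\mathcal U$ for the $C^{2N}$ norm. We now arrange that $v\in\mathcal U_0$.

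First convolve $\Theta$ with a narrow, smooth and even probability density. This keeps $\Theta=M$ and $v=u_0$ on a fixed neighborhood of $\{0,\pi\}$. By compactness, it also keeps $|v|<1$ on $(0,\pi)$. Near the origin we can write
\[
f(\omega)=c\,\omega^{2\nu}e^{-\Gamma(\omega)},\qquad v(\omega)=e^{\Gamma(\omega)-\Gamma(2\omega)},
\]
where $c\ne0$, and $\Gamma$ is smooth and even with $\Gamma(0)=0$. By (\ref{u0}), $\Gamma''(0)>0$. So $\Gamma$ is strictly increasing on $[0,2\omega_0]$ for some small $\omega_0>0$.

For $0<\omega_1<\omega_0$, choose a smooth even $\widetilde\Gamma$ that is strictly increasing on $[0,2\omega_0]$, equals $\omega^{2N}$ near $0$, and equals $\Gamma$ for $|\omega|\ge\omega_1$. Multiply $\Theta$ by $e^{\Gamma-\widetilde\Gamma}$ on $[-\omega_1,\omega_1]$, and make the same change near $\pi$. Because $|\Gamma-\widetilde\Gamma|\le\Gamma(\omega_1)$, the change tends to zero uniformly as $\omega_1\to0$. The new $v$ lies in $(0,1)$ on $(0,\omega_0]$ by monotonicity of $\widetilde\Gamma$. For small $\omega_1$, it also satisfies $|v|<1$ on $[\omega_0,\pi-\omega_0]$. Near $0$ it equals $\exp\{-(4^N-1)\omega^{2N}\}$. Hence $v\in\mathcal U_0$.

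\medskip\noindent
\emph{Step 4: making $\Theta$ a polynomial.} Each $\zeta\in\mathbb C\setminus[-1,1]$ can be written uniquely as $\zeta=(z_\zeta+z_\zeta^{-1})/2$ with $|z_\zeta|>1$. We claim that, keeping (\ref{ov}), (\ref{of}) and $v\in\mathcal U_0$, we can take $\Theta(\omega)=p(\cos2\omega)$, where $p$ is a real polynomial whose zeros are simple and consist of:
\begin{enumerate}
\item[(a)] $N$ distinct real numbers greater than one;
\item[(b)] nonreal pairs $\zeta_i,\overline\zeta_i$, $i=1,\dots,r$, for which the orbit $\{2^j\theta\}$ of $\theta=(\arg z_{\zeta_1},\dots,\arg z_{\zeta_r})$ visits every nonempty open subset of $\mathbb T^r$ infinitely often.
\end{enumerate}

To see this, let $p_{\mathbf t}(\zeta)=\prod_{l=1}^N(t_l-\zeta)$ and $\mathbf t^0=(2,\dots,N+1)$. Take a Fourier partial sum of the smooth symmetric function $\{\Theta(\omega)/p_{\mathbf t^0}(\cos2\omega)\}^{1/2}$, square it, and add a small positive constant. This gives a polynomial $\widetilde p$ without real zeros such that $(\widetilde p\,p_{\mathbf t^0})(\cos2\omega)$ is as close to $\Theta$ in $C^{2N}$ as we wish. Almost every $\theta$ has the property in (b). So, after an arbitrarily small movement of the zeros of $\widetilde p$ in conjugate pairs, they are simple and satisfy (b).

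Next we adjust $\mathbf t$. The $i$th derivative of $\log p_{\mathbf t}$ at $\zeta=1$ is $-(i-1)!\sum_l(t_l-1)^{-i}$. The Jacobian of these quantities, $i=1,\dots,N$, with respect to $\mathbf t$ is a rescaled Vandermonde matrix, which is nonsingular at $\mathbf t^0$. Since $\cos2\omega=1-2\omega^2+\cdots$, they are related by an invertible triangular map to the derivatives of $\log p_{\mathbf t}(\cos2\omega)$ at $0$ of orders $2,4,\dots,2N$. If the approximation above is close enough, the inverse function theorem therefore gives $\mathbf t$, arbitrarily near $\mathbf t^0$, such that $\log(\widetilde p\,p_{\mathbf t})(\cos2\omega)$ and $\log\Theta$ have the same derivatives of orders $1,\dots,2N$ at $0$. Take $p=\widetilde p\,p_{\mathbf t}$. The new $v$ belongs to $\mathcal U$ and is $C^{2N}$-close to the old one, so it belongs to $\mathcal U_0$. This proves the claim.

From now on $f$ and $v$ are fixed. We have $f(\omega)=P(\cos\omega)$ for a real polynomial $P$ of some degree $\Delta\ge1$.

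\medskip\noindent
\emph{Step 5: removing the poles of $v$.} For $j\ge1$, let
\[
v_j=\prod_{i<j}D^iv=\frac{D^j\Theta}{\Theta}\prod_{i<j}D^iu_0.
\]
Then $v_j\in\mathcal U$, $v_jf=\lambda^jD^jf$, and $\Theta v_j$ is a cosine polynomial. For $0\le l\le2N$, the $l$th derivative of $D^iv$ is bounded by $(C2^i)^l$. Leibniz's rule then gives $\|v_j-v\|_{C^{2N}}\le C'4^{Nj}$. Consider finite real combinations
\begin{equation}\label{defu}
u=v+\sum_{j\ge2}c_j(v_j-v)\qquad\text{with}\qquad\sum_{j\ge2}4^{Nj}|c_j|\le\eta.
\end{equation}
Fix $\eta>0$ so small that every such $u$ belongs to $\mathcal U_0$ and satisfies (\ref{ov}) in place of $v$. Every such $u$ also satisfies (\ref{key}). It remains to choose the $c_j$ so that $u$ is a cosine polynomial.

In the variable $x=\cos\omega$, both $\Theta u$ and $\Theta=p(2x^2-1)$ are polynomials. The zeros of $\Theta$ are simple and lie outside $[-1,1]$, while all zeros of $s$ lie in $[-1,1]$. It therefore suffices that the polynomial
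\[
s\cdot\Theta u=uf=\lambda Df+\sum_{j\ge2}c_j(\lambda^jD^jf-\lambda Df)
\]
vanishes at each zero of $\Theta$. Let $\mathcal Z$ be the zero set of $p$. At a point with $2x^2-1=\zeta\in\mathcal Z$, the polynomial $\lambda^jD^jf$ takes the value
\[
\mathbf a_j(\zeta)=\lambda^jP\Big(\tfrac12\big(z_\zeta^{2^{j-1}}+z_\zeta^{-2^{j-1}}\big)\Big).
\]
The vectors $\mathbf a_j$ lie in the finite-dimensional real space $\mathcal Y$ of functions $\mathbf a:\mathcal Z\to\mathbb C$ with $\mathbf a(\overline\zeta)=\overline{\mathbf a(\zeta)}$. We need $-\mathbf a_1$ to belong to the convex set
\[
\mathcal C=\Big\{\sum_{j\ge2}c_j(\mathbf a_j-\mathbf a_1):\ (c_j)\text{ as in (\ref{defu})}\Big\}.
\]
We show that in fact $\mathcal C=\mathcal Y$.

Otherwise $\mathcal C$ lies in a half-space. Since $\mathcal C$ contains $\pm\eta4^{-Nj}(\mathbf a_j-\mathbf a_1)$, there are then complex numbers $\gamma_\zeta$, not all zero, such that
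\[
\sum_{\zeta\in\mathcal Z}\gamma_\zeta\mathbf a_j(\zeta)=O(4^{Nj})\quad\text{as }j\to\infty.
\]
Let $\varrho=\max\{|z_\zeta|:\gamma_\zeta\ne0\}>1$, and divide by $\lambda^j\varrho^{\Delta2^{j-1}}$. This divisor grows doubly exponentially, and only the leading term of $P$ survives. Hence
\[
\sum_{\zeta:\,|z_\zeta|=\varrho}\gamma_\zeta(z_\zeta/\varrho)^{\Delta2^{j-1}}\to0.
\]
By (a), at most one real zero occurs in this sum, and for it $z_\zeta/\varrho=1$. The sum is thus the value at $\vartheta=2^{j-1}\theta$ of a fixed trigonometric polynomial
\[
\gamma_0+\sum_{i=1}^r\big(\gamma_ie^{\mathrm i\Delta\vartheta_i}+\gamma_i'e^{-\mathrm i\Delta\vartheta_i}\big)
\]
whose coefficients are not all zero. By (b), this polynomial vanishes on all of $\mathbb T^r$, which is a contradiction.

We have obtained a cosine polynomial $u\in\mathcal U_0$ that satisfies (\ref{key}) and (\ref{ov}). It defines a finite filter with exactly $N$ vanishing moments and $\G>0$ on $[0,\pi)$, so the filter is orthonormal. By (\ref{ov}), $\int|\G-\G_*|<6\delta$, and $\G>1/2-\delta$ on $[0,\pi/2]$ in the passband case.

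\medskip\noindent
\emph{Step 6: the process.} Let
\[
F=\sum_{j=0}^{H-1}D^jf,\qquad S=1+\frac{F}{1+3\delta}.
\]
By Lemma \ref{l1} and (\ref{of}), $|F|<1+3\delta$. Hence $S$ is a cosine polynomial with $0<S<2$ and $\int S=1$. It is the spectral density of a Gaussian moving average of finite order with unit variance, and Proposition \ref{p1} gives (ii).

The sets $\{D^j\chi=1,\ |D^jf|>1-\delta\}$, $0\le j<H$, are disjoint and have total measure greater than $1-\delta$. On their union $|F|>1-4\delta$, and so $|S-1|>1-7\delta$. It follows that
\[
\sum_{k\ge1}\rho_k^2=\frac12\int(S-1)^2\ge\frac12(1-\delta)(1-7\delta)^2.
\]
By Markov's inequality, $\mu\{S>2-7\delta\}\le(2-7\delta)^{-1}$. Therefore $\mu\{S<7\delta\}\ge1-\delta-(2-7\delta)^{-1}>1/3$, and the Kolmogorov--Szeg\H{o} formula yields
\[
\var(y_t\mid y_{t-1},y_{t-2},\dots)=\exp\int\log S\le2(7\delta)^{1/3}.
\]
Taking $\delta$ small enough proves (i), (iii) and (iv). \hfill$\Box$

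\subsection*{Proof of Theorem \ref{t2}}

We propagate zeros backwards under doubling, a device familiar from the study of transfer operators (Conze and Raugi, 1990). Let $\mathcal N$ be the space of continuous even $F$ with $\int F\,\V_{m,n}=0$ for all $m$ and $n$. Let $\mathcal Z$ be the set of points at which every $F\in\mathcal N$ vanishes. It suffices to show that $\mathcal Z$ is dense.

First, $0\in\mathcal Z$. The scaling function $\phi$ satisfies $|\widehat\phi(\xi)|^2=\prod_{j\ge1}\G(\xi/2^j)$ and, by orthonormality, $(2\pi)^{-1}\int_{\mathbb R}|\widehat\phi(\xi)|^2d\xi=1$. The probability density $2^m\V_{m,0}(\omega)$ is at least $2^m|\widehat\phi(2^m\omega)|^2$ on $[-\pi,\pi]$. Its mass in any neighborhood of $0$ thus tends to one, and $F(0)=\lim_m2^m\int F\,\V_{m,0}=0$ for $F\in\mathcal N$.

Next, define continuous even functions $\mathcal P_\pm F$ by
\[
(\mathcal P_\pm F)(2\omega)=\tfrac12\{1\pm u(\omega)\}F(\omega)+\tfrac12\{1\mp u(\omega)\}F(\omega+\pi).
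\]
We have $\int(\mathcal P_\pm F)K=\int F(1\pm u)DK$ for continuous $K$. By (\ref{gain}), both operators map $\mathcal N$ into itself. So if $2\omega\in\mathcal Z$, then for every $F\in\mathcal N$,
\begin{equation}\label{prop}
F(\omega)+F(\omega+\pi)=0,\qquad u(\omega)\{F(\omega)-F(\omega+\pi)\}=0.
\end{equation}
In particular, $2\omega\in\mathcal Z$ and $u(\omega)\ne0$ imply $\omega\in\mathcal Z$.

As $u(\pi)=-1$, we get $\pi\in\mathcal Z$. The first equation in (\ref{prop}) and the evenness of $F$ give $\pi/2\in\mathcal Z$. By assumption and induction, $\pi/2^j\in\mathcal Z$ for all $j$. Since $u$ has finitely many zeros, we can choose $j$ so that none has the form $l\pi/2^i$ with $l$ odd and $i>j$. All iterated preimages of $\pi/2^j$ under doubling have this form. Hence they belong to $\mathcal Z$, and they are dense. The last assertion of the theorem follows from Cohen's criterion. \hfill$\Box$

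\subsection*{Proof of Theorem \ref{t3}}

We may assume that $\var(y_t)=1$ and that $\{y_t\}$ is a moving average of order $q$ in i.i.d.\ $N(0,1)$ variables $\epsilon_t$. Put $\ell=L_m+q=O(d)$. Constants below depend only on the filter and the process. By (\ref{rate}),
\begin{equation}\label{small}
\ell/b+d\sqrt{b/T}=o(d^{-1/2}),\qquad d^4/T\to0.
\end{equation}
Let $z_t^0$ be defined as $z_t$, but without reducing time modulo $T$. This sequence is stationary, and it has mean zero by (\ref{white}). Let $\Omega$ be its long run covariance matrix.

For $c\in\mathbb R^d$, write
\[
K_c=\sum_{n=1}^dc_n(\V_{m,n}-2^{-m})=2\sum_{h=1}^{L_m-1}\kappa_h\cos h\omega.
\]
Then $\sum_h\kappa_h\rho_h=\frac12\int K_cS=0$, and Bartlett's formula gives
\begin{equation}\label{bart}
c'\Omega c=\frac12\int K_c^2S^2\ge(\min S)^2\sum_h\kappa_h^2.
\end{equation}
The $2^m$ functions $\V_{m,n}$ have the same span as the products $\prod_{j\in I}D^ju$, $I\subset\{0,\dots,m-1\}$, whose degrees are distinct. Hence the $\V_{m,n}$ are linearly independent. As they sum to one and $\V_{m,0}$ is omitted from the sum defining $K_c$, we have $K_c=0$ only for $c=0$. Thus $\Omega$ is nonsingular.

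\medskip\noindent
\emph{The vector $Z$.} The variables $\eta_{t,k}=\epsilon_t\epsilon_{t-k}-1_{\{k=0\}}$, for $t\in\mathbb Z$ and $k\ge0$, are uncorrelated and have variance one or two. Expand $c'z_t^0=\sum_{0\le i,k<\ell}a_{i,k}\eta_{t-i,k}$. Define $\overline z_t$ by aligning the time indices:
\[
c'\overline z_t=\sum_{k<\ell}\overline a_k\eta_{t,k},\qquad\overline a_k=\sum_ia_{i,k}.
\]
Then $c'\Omega c=\sum_k\overline a_k^2\var(\eta_{t,k})$, and $\overline Z=T^{-1/2}\sum_{t=1}^T\overline z_t$ has covariance exactly $\Omega$. On the other hand,
\[
c'Z=T^{-1/2}\sum_h\kappa_h\sum_{t=1}^T(y_ty_{t-h\bmod T}-\rho_h).
\]
Removing the reduction modulo $T$ and aligning the indices turns this expression into $c'\overline Z$. It changes each inner sum by $O(\ell)$ terms of bounded second moment. By (\ref{bart}) and the Cauchy--Schwarz inequality, $E\{c'(Z-\overline Z)\}^2\le C\ell^3T^{-1}c'\Omega c$. With $X=\Omega^{-1/2}\overline Z$, it follows that
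\begin{equation}\label{num}
E|\Omega^{-1/2}Z-X|^2=O(d^4/T)\to0.
\end{equation}
If $c'\Omega c=1$, the matrix of the quadratic form $c'\overline Z$ has operator norm at most $T^{-1/2}\sum_k|\overline a_k|\le\sqrt{\ell/T}$. By Lemma \ref{l2}(i), the Wasserstein distance from the law of $X$ to $N(0,I_d)$ is $O(d^2/\sqrt T)$, which tends to zero.

\medskip\noindent
\emph{The matrix $\widehat\Omega$.} We have $\widehat\Omega=(Tb)^{-1}\sum_{r\in\mathbb Z}B_rB_r'$, where $B_r$ is the sum of $z_t$ over $t\in(r,r+b]\cap[1,T]$. Let $\widetilde\Omega$ be the part of this sum with $L_m\le r\le T-b$, so that $\widehat\Omega\succeq\widetilde\Omega$. The retained blocks are sums of the $z_t^0$. They have mean zero and a common covariance matrix, say $b\,\Omega_b$. In the expansion of $c'B_r$, there are at least $b-\ell$ times $t$ at which every $\eta_{t,k}$ has its full coefficient $\overline a_k$. Therefore
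\[
\Omega_b\succeq(1-\ell/b)\,\Omega.
\]
The entries of $(b\,\Omega_b)^{-1/2}B_r$ are centered Gaussian quadratic forms of unit variance, so their fourth moments are at most 15. Retained blocks are independent when $|r-r'|>b+\ell$. Hence each entry of $\Omega_b^{-1/2}\widetilde\Omega\,\Omega_b^{-1/2}$ has variance $O(b/T)$, while the mean of this matrix is $\{1-O(b/T)\}I_d$. Its distance from $I_d$ in operator norm is thus $O_p(d\sqrt{b/T})$. By (\ref{small}),
\[
\widehat\Omega\succeq\{1-o_p(d^{-1/2})\}\,\Omega.
\]

Since $|X|=O_p(\sqrt d)$, this bound and (\ref{num}) give $(MFB_m^e)^{1/2}\le|X|+o_p(1)$. The law of $|X|$ is at Wasserstein distance $o(1)$ from the $\chi_d$ distribution, whose density is bounded uniformly in $d$. The first assertion follows.

For fixed $m$, the $O(b)$ discarded blocks contribute $O_p(b/T)$ to $\widehat\Omega$, and $\Omega_b\to\Omega$. So $\widehat\Omega\xrightarrow{p}\Omega$ and $Z\xrightarrow{d}N(0,\Omega)$, which proves the second assertion. \hfill$\Box$

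\subsection*{Proof of Theorem \ref{t4}}

Let $X_T$ have entries $T^{-1/2}(\sum_tW_{m,n,t}^2-2^{-m}T)$, $n=0,\dots,2^m-1$. Both the blind spot and i.i.d.\ $N(0,1)$ data have unit variance and satisfy (\ref{white}). In both cases, $EX_T=O(T^{-1/2})$, the error being due to circular filtering. By the central limit theorem for finitely dependent sequences, $X_T$ is asymptotically normal with mean zero and covariances $2\int S^2\V_{m,n}\V_{m,n'}$, where $S=1$ for the i.i.d.\ data. Both covariance matrices are nonsingular, because $S>0$ and the $\V_{m,n}$ are linearly independent. By Lemma \ref{l2}(ii), both convergences hold in total variation.

Suppose the acceptance probability for $\{y_t\}$ tends to zero along a subsequence. Then it also tends to zero under the first normal limit. The two limits are mutually absolutely continuous, so it tends to zero under the second limit as well, and hence for the i.i.d.\ data. This contradicts the assumption. \hfill$\Box$

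\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Atto, A. M. and Pastor, D. (2010). Central limit theorems for wavelet packet decompositions of stationary random processes. \emph{IEEE Trans. Signal Process.} 58, 896--901.
\item Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.} 65, 1509--1526.
\item Cohen, A. (1990). Ondelettes, analyses multir\'esolutions et filtres miroirs en quadrature. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7, 439--459.
\item Coifman, R. R., Meyer, Y. and Wickerhauser, M. V. (1992). Size properties of wavelet packets. In \emph{Wavelets and Their Applications}, 453--470. Jones and Bartlett.
\item Conze, J.-P. and Raugi, A. (1990). Fonctions harmoniques pour un op\'erateur de transition et applications. \emph{Bull. Soc. Math. France} 118, 273--310.
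\item Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM.
\item Gen\c{c}ay, R. and Signori, D. (2015). Multi-scale tests for serial correlation. \emph{J. Econometrics} 184, 62--80.
\item Greenhall, C. A. (1998). Spectral ambiguity of Allan variance. \emph{IEEE Trans. Instrum. Meas.} 47, 623--627.
\item Guerrier, S., Skaloud, J., Stebler, Y. and Victoria-Feser, M.-P. (2013). Wavelet-variance-based estimation for composite stochastic processes. \emph{J. Amer. Statist. Assoc.} 108, 1021--1030.
\item Hong, Y. (1996). Consistent testing for serial correlation of unknown form. \emph{Econometrica} 64, 837--864.
\item Liu, M., Zhu, F. and Zhu, K. (2020). Multi-frequency-band tests for white noise under heteroskedasticity. arXiv:2004.09161.
\item Lobato, I. N., Nankervis, J. C. and Savin, N. E. (2002). Testing for zero autocorrelation in the presence of statistical dependence. \emph{Econometric Theory} 18, 730--743.
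\item Nielsen, M. (2026). Mean size and Schauder-basis properties of Daubechies wavelet packets. arXiv:2609.32904.
\item Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\item Nourdin, I. and Poly, G. (2013). Convergence in total variation on Wiener chaos. \emph{Stochastic Process. Appl.} 123, 651--674.
\item Percival, D. B. and Walden, A. T. (2000). \emph{Wavelet Methods for Time Series Analysis}. Cambridge University Press.
\item S\'er\'e, E. (1995). Localisation fr\'equentielle des paquets d'ondelettes. \emph{Rev. Mat. Iberoamericana} 11, 334--354.
\end{list}

\end{document}
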